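# Sharp stability constants of physics-informed neural networks for two-phase flow problems with prescribed moving interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the constant in the error estimate of Zhai, Sun, Xie, Zhu and Zhang for physics-informed neural networks (PINNs) can grow with a prescribed interface velocity. We work in dimensions $d=2,3$, with an immersed drop, exactly integrated residuals, and the fluid at rest as exact solution. If both the density and the viscosity jump, by any amount, we construct a smooth drop that translates and dilates periodically and makes the unforced linearized flow grow exponentially. If either coefficient is continuous, no smooth periodic motion does this. When the drop is rescaled to a large speed $W$ and a diameter of order $1/W$, the best constant on $[0,T]$ lies between $cTe^{cW^2T}$ and $CTe^{CW^2T}$. This holds for bounded networks, however small the bound. Under the same two jumps and a scale-invariant trace bound, we also show that the $L^s(0,T;L^q(\Gamma))$ norm of the interface velocity controls the amplification of the linearized flow exactly when $q>d-1$ and $2/s+(d-1)/q\le1$.

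## 1. Introduction

Two-phase flow problems are often posed with an interface whose motion is given in advance. When such a problem is solved by residual minimization, the loss certifies the computed velocity only through a stability constant. A prescribed interface need not follow the fluid, so it can feed energy into the error. Energy estimates absorb this contribution by Grönwall's inequality, which leaves open whether the resulting exponential growth can occur.

Error estimates for PINNs were developed by Mishra and Molinaro [2], and for the Navier–Stokes equations by De Ryck, Jagtap and Mishra [3]. Zeinhofer, Masri and Mardal [4] identified the sharp error norms for several linear problems. Zhu, Hu and Sun [5] treated two-phase flow with a stationary interface, and Bi, Deng and Zhu [6] analyzed a level-set based network for moving interface problems. On the negative side, Luo and Zhou [7] showed that residual minimization can fail for elliptic equations with discontinuous coefficients.

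Our starting point is the estimate of Zhai, Sun, Xie, Zhu and Zhang [1, Theorem 4.1] for two-phase Navier–Stokes flow. For a prescribed interface velocity $w$, their constant depends on $\|w\|_{L^\infty}$, and their proof produces a factor of the form $\exp(C\|w\|_{L^\infty}^2T)$. There is good reason to suspect this factor. The scalar equation $\rho\partial_tu=\nabla\cdot(\mu\nabla u)$ has the same energy identity, yet its solutions obey the maximum principle for every interface motion. To our knowledge, no lower bound has been available for the flow problem.

In this paper, we show that the factor is attained at the rest state. Our results are the following.

1. Some smooth periodic motion makes the rest state linearly unstable if and only if $\rho_1\ne\rho_2$ and $\mu_1\ne\mu_2$. One drop of fixed shape suffices. If $\rho_2/\rho_1=\mu_2/\mu_1$ is large enough, the drop can be a ball.
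2. For the rescaled drops, of speed at most $W$ and diameter of order $1/W$, the best constant in the estimate of [1] is $Te^{W^2T}$, up to constants in front and in the exponent.
3. For the linearized problem, the $L^\infty$ bound on $w$ can be weakened to a condition of Ladyzhenskaya–Prodi–Serrin type. When both coefficients jump, it cannot be weakened further in the scale $L^s(L^q)$.

The mechanism is as follows. A layered drop that expands and contracts at different speeds carries the angular velocity at its centre out to its rim. This creates a thin shear layer, in which the local angular velocity is much larger. The next pulsation is centred in that layer.

Several ingredients have precedents. The drift caused by modulating both coefficients of a scalar diffusion equation was described by Torrent, Poncelet and Batsale [8]; see also [9]. Averaging over translations comes from dynamo theory; see [10, Chapter 11] and Rowan [11]. Bending a straight unstable configuration into a large ring is in the spirit of Albritton, Brué and Colombo [12]. Periodicity comes from the generalized Berger–Wang formula [13].

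Section 2 describes the model, and Section 3 relates the PINN constant to the linearized problem. Section 4 contains the main theorems. The unstable motions are constructed in Section 5, and Section 6 discusses the scope of the results.

We write $\|\cdot\|$ for the $L^2$ norm, $B_r$ for the ball of radius $r$ about the origin, and $\operatorname{spr}$ for the spectral radius. Spaces are complexified in spectral arguments. The positive constants $c,C$ may change from line to line.

## 2. Model description

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron containing the origin. A *smooth motion* is a family $\Omega_2(t)=X_t(\Omega_2(0))$, where $\Omega_2(0)\Subset\Omega$ is smooth and $X_t$ is the flow of a smooth field $w$ vanishing near $\partial\Omega$. Set $\Gamma(t)=\partial\Omega_2(t)$ and $\Omega_1(t)=\Omega\setminus\overline{\Omega_2(t)}$, with outer normals $n_i$. Norms of $w$ are always taken on $\Gamma(t)$.

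The density $\rho$ and viscosity $\mu$ equal positive constants $\rho_i,\mu_i$ in $\Omega_i(t)$. The model of [1] with zero data is
$$
\begin{cases}
\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\nabla\cdot\sigma_i=0,\quad \nabla\cdot v_i=0&\text{in }\Omega_i(t),\\
v_1-v_2=0,\quad\sigma_1n_1+\sigma_2n_2=0&\text{on }\Gamma(t),\\
v_1=0&\text{on }\partial\Omega,\\
v_i(\cdot,0)=0&\text{in }\Omega_i(0),
\end{cases}\tag{2.1}
$$
where $\sigma_i=-p_iI+2\mu_iDv_i$ and $D$ is the symmetric gradient. Its exact solution is the rest state $v_i=0$, $p_i=0$.

We measure the geometry by a constant $\Lambda$ such that
$$
\int_{\Gamma(t)}|f|\le\Lambda\|\nabla f\|_{L^1(\mathbb R^d)}\qquad\text{for all }t\text{ and all }f\in W^{1,1}(\mathbb R^d).\tag{2.2}
$$
This constant is invariant under similarities. By the Meyers–Ziemer theorem [14], one may take $\Lambda=C_d\sup_{t,x,r}r^{1-d}|\Gamma(t)\cap B_r(x)|$.

The construction also uses motions
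$$
\Omega_2(t)=a(t)+\lambda(t)E,\tag{2.3}
$$
where $E$ is a bounded smooth open set and $a$ and $\lambda\ge0$ are Lipschitz. The drop is empty when $\lambda=0$. These motions take place in a domain $\mathcal O$, which is either $\mathbb R^d$ or a bounded Lipschitz domain.

Let $\mathbb H(\mathcal O)$ and $\mathbb V(\mathcal O)$ be the closures in $L^2$ and $H^1$ of the smooth, compactly supported, divergence-free fields. Their elements are extended by zero. Define
$$
m_t(u,\phi)=\int\rho\,u\cdot\phi,\qquad k_t(u,\phi)=\int2\mu\,Du:D\phi .
$$
The Reynolds transport theorem gives the time derivative
$$
\dot m_t(u,\phi)=(\rho_2-\rho_1)\int_{\Gamma(t)}(w\cdot n_2)\,u\cdot\phi .
$$
The linearization of (2.1), with initial velocity $u_0$ and force $f$, asks for $u\in L^2(0,T;\mathbb V)$ such that, for all $\phi\in\mathbb V$,
$$
\frac{d}{dt}m_t(u,\phi)-\dot m_t(u,\phi)+k_t(u,\phi)=\langle f,\phi\rangle,\qquad m_t(u,\phi)|_{t=0}=m_0(u_0,\phi).\tag{2.4}
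$$
We take $f=0$ unless a force is specified.

**Lemma 2.1.** *For either kind of motion, $u_0\in\mathbb H$ and $f\in L^2(0,T;\mathbb V')$, problem (2.4) has a unique solution. It depends continuously on the data in $C([0,T];\mathbb H)\cap L^2(0,T;\mathbb V)$, and*
$$
\frac d{dt}m_t(u,u)+2k_t(u,u)=\dot m_t(u,u)+2\langle f,u\rangle.\tag{2.5}
$$

*Proof.* We have $k_t(u,u)\ge\min_i\mu_i\|\nabla u\|^2$, and (2.2) gives
$$
|\dot m_t(u,\phi)|\le C\Lambda\|w\|_{L^\infty}\big(\|u\|\|\nabla\phi\|+\|\nabla u\|\|\phi\|\big).\tag{2.6}
$$
Galerkin approximations satisfy (2.5), so Young's and Grönwall's inequalities give uniform bounds and a solution.

Let $u$ be any solution, and let $u_\epsilon$ be its mollification in time after even reflection at the endpoints. The map $t\mapsto m_t$ is Lipschitz in $\mathcal L(\mathbb V,\mathbb V')$. Friedrichs' commutator lemma therefore gives $(m_tu_\epsilon)'\to(m_tu)'$ in $L^2(\mathbb V')$. The product rule shows that $u_\epsilon$ is Cauchy in $C([0,T];\mathbb H)$ and yields (2.5) in the limit. Uniqueness follows. ∎

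The *amplification factor* of a smooth motion in $\Omega$ is
$$
\mathcal A(T)=\sup_{u_0\ne0}\frac{\int_0^T\|u(t)\|^2\,dt}{m_0(u_0,u_0)} .
$$

## 3. PINNs/meshfree method

### 3.1. The least-squares formulation

Let $\mathcal U=(\mathcal V_i,\mathcal P_i)_{i=1,2}$ consist of $\tanh$ networks in $(x,t)$, with a fixed positive number of hidden layers and arbitrary width. These networks form a vector space. They approximate every smooth function in $C^2$ on compact sets [15, Theorem 4.1]; additional layers can approximate the identity.

Insert $\mathcal U$ into (2.1). Let $\mathcal R_*$ be the sum of the squared space-time $L^2$ norms of the residuals in the first three lines, and set
$$
\mathcal R_I=\sum_i\int_{\Omega_i(0)}\rho_i|\mathcal V_i(\cdot,0)|^2,\qquad
\mathcal E^2=\sum_i\int_0^T\!\!\int_{\Omega_i(t)}|\mathcal V_i|^2 .
$$
Then $\mathcal R_I+\mathcal R_*$ is the loss of [1] with unit weights, and $\mathcal E$ is the velocity error. Before quadrature is introduced, the estimate of [1] reads
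$$
\mathcal E^2\le C\big(\mathcal R_I+\mathcal R_*^{1/2}\big).\tag{3.1}
$$
Its proof does not use that $\mathcal U$ minimizes the loss. It does use bounds on the networks, which are supplied by
$$
\|\mathcal U\|_*=\sum_i\sup_{t\le T}\Big(\|\mathcal V_i\|_{(W^{1,\infty}\cap H^2)(\Omega_i(t))}+\|\mathcal P_i\|_{H^1(\Omega_i(t))}\Big).
$$
We denote by $\mathcal C_\delta(T)$ the least constant for which (3.1) holds for all networks with $\|\mathcal U\|_*\le\delta$.

### 3.2. Network approximation of linearized solutions

We use the following stationary regularity. Suppose that $u\in\mathbb V(\Omega)$ satisfies $k_t(u,\phi)=(F,\phi)$ for all $\phi\in\mathbb V(\Omega)$.

- If $F\in L^2$, then $u$ and its mean-zero pressure lie in $H^2\times H^1$ in each phase.
- If $F\in L^6$, then also $u\in W^{1,\infty}$.

The bounds are uniform along a smooth motion. These facts follow by localization from [16] near the interface and from [17, 18] near the convex boundary.

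**Lemma 3.1.** *Let $u$ be a real solution of (2.4) in $\Omega$, for a smooth motion on $[-t_0,T]$ with $t_0>0$, and let $u(0)\ne0$. Then, for every $\delta>0$,*
$$
\mathcal C_\delta(T)\ge\frac{\int_0^T\|u\|^2\,dt}{m_0(u(0),u(0))}.
$$

*Proof.* The Piola transform $\Pi_t\phi=(\nabla X_t\,\phi/\det\nabla X_t)\circ X_t^{-1}$ is an isomorphism of $\mathbb H$ and of $\mathbb V$. With $u=\Pi_t\hat u$, problem (2.4) becomes
$$
\hat m_t(\hat u',\phi)+\hat k_t(\hat u,\phi)+\hat b_t(\hat u,\phi)=(f,\Pi_t\phi).
$$
These forms are smooth in $t$. The first two are symmetric and coercive on $\mathbb H$ and $\mathbb V$, respectively, and $\hat b_t$ is bounded on $\mathbb V\times\mathbb H$.

For an initial value in $\mathbb V$ and $f\in L^2(L^2)$, testing the Galerkin equations with $\hat u'$ gives $\hat u\in H^1(\mathbb H)\cap L^\infty(\mathbb V)$. Stationary regularity then puts the solution in the space $Y$ with norm
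$$
\sum_i\big(\|\partial_tu_i\|_{L^2(L^2)}+\|u_i\|_{L^2(H^2)}+\|p_i\|_{L^2(H^1)}\big),
$$
where the norms are taken over the moving phases.

For the given unforced solution, difference quotients in time and a cutoff in $(-t_0,0)$ give $\hat u'\in L^\infty(0,T;\mathbb V)$. Thus $\partial_tu\in L^\infty(L^2)$, and $(u,p)$ is bounded in $H^2\times H^1$ in each phase. Sobolev embedding now gives $\partial_tu\in L^\infty(L^6)$. Hence $\|(u,p)\|_*<\infty$.

Let $(u^{(2)},p^{(2)})\in Y$ solve (2.4) with zero initial value and force $-\rho\,u\cdot\nabla u$. Networks are dense in $Y$: pull back each phase by $X_t$, extend, mollify, push forward, and approximate in $C^2$. Applied to $(u,p)$, this procedure keeps $\|\cdot\|_*$ bounded.

Fix $\eta>0$ and a network $\mathcal U^{(2)}$ within $\eta$ of $(u^{(2)},p^{(2)})$ in $Y$. Choose networks $\mathcal U^\epsilon$, bounded in $\|\cdot\|_*$, within $\epsilon^2$ of $(u,p)$ in $Y$. Then $\mathcal U=\epsilon\,\mathcal U^\epsilon+\epsilon^2\mathcal U^{(2)}$ satisfies $\|\mathcal U\|_*=O(\epsilon)$. The force defining $u^{(2)}$ cancels the leading convective term, so
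$$
\mathcal R_*^{1/2}\le\epsilon^2(C\eta+o(1)).
$$
Moreover, $\epsilon^{-2}\mathcal R_I\to m_0(u(0),u(0))$ and $\epsilon^{-2}\mathcal E^2\to\int_0^T\|u\|^2$. Let $\epsilon\to0$ and then $\eta\to0$ in (3.1). ∎

## 4. Error analysis

We begin with the upper bounds, which follow from standard energy arguments.

**Theorem 4.1.** *Consider a smooth motion with trace constant $\Lambda$.*

*(a) If $d-1<q\le\infty$ and $2/s+(d-1)/q=1$, then*
$$
\|u(t)\|^2\le C\exp\Big(C\int_0^t\|w\|_{L^q(\Gamma)}^s\Big)\|u_0\|^2,\qquad
\mathcal A(T)\le CT\exp\Big(C\int_0^T\|w\|_{L^q(\Gamma)}^s\Big).
$$

*(b) If $\rho_1=\rho_2$, then $\mathcal A(T)\le C$. If $\mu_1=\mu_2$, then $\mathcal A(T)\le C(1+\|w\|_{L^\infty}^2)$.*

*The constants depend only on $\Omega,\Lambda,q,\rho_i,\mu_i$, and not on $T$.*

*Proof.* (a) Let $\ell=2q/(q-1)$, with $\ell=2$ if $q=\infty$. Apply (2.2) to $|u|^\ell$ and use the Gagliardo–Nirenberg inequality in $L^{2\ell-2}$. This gives
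$$
\|u\|_{L^\ell(\Gamma)}\le C\|u\|^{1/s}\|\nabla u\|^{1-1/s}.
$$
By Hölder's and Young's inequalities, $|\dot m_t(u,u)|\le k_t(u,u)+C\|w\|_{L^q}^s\,m_t(u,u)$. Now use (2.5) and Grönwall's inequality.

(b) If $\rho_1=\rho_2$, then $\dot m_t=0$, and (2.5) with Poincaré's inequality proves the claim.

Suppose that $\mu_1=\mu_2$, and put $t_0=(1+\|w\|_{L^\infty}^2)^{-1}$. Part (a) controls the interval $[0,t_0]$, and its proof gives $\int_0^{t_0}\|\nabla u\|^2\le C\|u_0\|^2$. Choose $t_1\le t_0$ with $\|\nabla u(t_1)\|^2\le Ct_0^{-1}\|u_0\|^2$.

The form $k$ is now independent of time. Galerkin solutions started at $t_1$ satisfy
$$
\tfrac12\tfrac d{dt}k(u,u)=-m_t(u',u'),\qquad k(u,u)=-m_t(u',u)\le C\,m_t(u',u')^{1/2}k(u,u)^{1/2}.
$$
Thus $k(u,u)$ decays exponentially at a rate independent of the motion. Pass to the limit and integrate in time. ∎

Part (b) excludes growing solutions for smooth periodic motions when either coefficient is continuous. Our main result is the converse.

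**Theorem 4.2.** *Assume $\rho_1\ne\rho_2$ and $\mu_1\ne\mu_2$. There are a bounded domain $E$ whose boundary is a smoothly embedded sphere, smooth $\tau$-periodic functions $a$ and $\lambda>0$ that are constant near $t=0$, and constants $r_0>1$, $W_0\ge1$ with the following property. For every $W\ge W_0$,*
$$
\Omega_2(t)=W^{-1}\big(a(W^2t)+\lambda(W^2t)E\big)\tag{4.1}
$$
*is a smooth motion in $\Omega$ with $\|w\|_{L^\infty}\le W$, and (2.4) has a nonzero complex solution satisfying*
$$
u(t+\tau W^{-2})=z\,u(t)\quad(t\in\mathbb R),\qquad |z|\ge r_0 .
$$
*There is $\Theta_0=\Theta_0(d)$ such that $E$ can be a ball whenever $\rho_2/\rho_1=\mu_2/\mu_1\ge\Theta_0$.*

The proof occupies Section 5. All motions (4.1) have the same trace constant, which we call $\Lambda_E$.

**Theorem 4.3.** *Assume $\rho_1\ne\rho_2$ and $\mu_1\ne\mu_2$, and let $T>0$ and $0<\delta\le1$.*

*(a) For the motions (4.1) with $W$ sufficiently large,*
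$$
cTe^{cW^2T}\le\mathcal C_\delta(T)\le CTe^{CW^2T}.
$$
*The same bounds hold for $\mathcal A(T)$. The constants and the threshold for $W$ depend only on $\Omega,\rho_i,\mu_i$.*

*(b) Let $1\le s,q\le\infty$, and consider smooth motions satisfying (2.2) with $\Lambda=\Lambda_E$. Then $\mathcal A(T)$ is bounded on every family with bounded $\|w\|_{L^s(0,T;L^q(\Gamma))}$ if and only if*
$$
q>d-1\quad\text{and}\quad\frac2s+\frac{d-1}q\le1.\tag{4.2}
$$
*If (4.2) fails, $\mathcal C_\delta(T)$ is also unbounded on such a family. If $2/s+(d-1)/q>1$, both quantities tend to infinity along a sequence for which this norm of $w$ tends to zero.*

*Proof.* (a) By Theorem 4.1(a) with $q=\infty$, solutions grow by at most a fixed factor within one period. Compare $u(t)$ with its value at the next multiple of $\tau W^{-2}$. The solution of Theorem 4.2 then satisfies
$$
\|u(t)\|\ge c\,r_0^{W^2t/\tau}\|u(0)\| .
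$$
Integration over $[T/2,T]$ gives $\int_0^T\|u\|^2\ge cTe^{cW^2T}\|u(0)\|^2$. The real or the imaginary part is a nonzero solution with the same property. The definition of $\mathcal A$ and Lemma 3.1 give both lower bounds.

The upper bound for $\mathcal A$ is Theorem 4.1(a). For $\mathcal C_\delta$, we track the constants in the argument of [1]. Take a fixed ball $B_R\Supset E$. The trace and Korn inequalities on $E$ and $B_R\setminus\overline E$ give, after rescaling,
$$
\int_\Gamma|\mathcal V_i|^2\le C\big(\|\mathcal V_i\|\|D\mathcal V_i\|+W\|\mathcal V_i\|^2\big),\qquad
\int_\Gamma|\mathcal P_i|^2\le CW\|\mathcal P_i\|_{H^1}^2,
$$
with norms over $\Omega_i(t)$.

Let $y(t)=\sum_i\rho_i\|\mathcal V_i\|^2$, and write $\mathcal R_*=\int_0^Tr_*(t)\,dt$. Multiply the momentum residual by $\mathcal V_i$ and integrate by parts in each phase. Since $\|\mathcal U\|_*\le1$, the convective term is at most $Cy$, and the terms containing residuals are at most $C(Wr_*)^{1/2}$. The Reynolds term is at most $\sum_i\mu_i\|D\mathcal V_i\|^2+CW^2y$. Therefore
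$$
y'\le CW^2y+C(Wr_*)^{1/2}.
$$
Grönwall's inequality and $(WT)^{1/2}\le e^{W^2T}$ give the upper bound.

(b) Sufficiency follows from Theorem 4.1(a) and Hölder's inequality in time. The motions (4.1) satisfy
$$
\|w(t)\|_{L^q(\Gamma)}\le CW^{1-(d-1)/q}.\tag{4.3}
$$
Together with (a), this settles the endpoint $(s,q)=(\infty,d-1)$.

In all other cases where (4.2) fails, $2/s+(d-1)/q>1$. Run (4.1) for $N=\lceil(\log W)^2\rceil$ periods and then hold the drop still. This motion is smooth, and
$$
\|w\|_{L^s(L^q)}\le CW^{1-(d-1)/q-2/s}N^{1/s}\to0 .
$$
The argument for (a), applied to the first $N$ periods, bounds both $\mathcal A(T)$ and $\mathcal C_\delta(T)$ below by $cW^{-2}e^{cN}\to\infty$. ∎

By (4.3), the same motions attain the exponential bound of Theorem 4.1(a) for every admissible pair $(s,q)$.

## 5. Construction of unstable interface motions

Until Section 5.5, we work in $\mathcal O=\mathbb R^d$.

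### 5.1. Swirling flows

A *pulsation* is a motion $\Omega_2(t)=\lambda(t)E$ on a compact time interval, where $0\le\lambda\le1$ is Lipschitz and vanishes near both endpoints. The shape $E\subset B_1$ is the unit ball or a finite union of spherical shells centred at the origin, with disjoint closures.

Let $J$ generate rotations in the $(x_1,x_2)$-plane, and let $u=\omega(r)Jx$, where $x=re$ and $|e|=1$. Then $\nabla\cdot u=0$ and $2Du=\omega'(Jx\otimes e+e\otimes Jx)$. For a test field $\phi$, define $\psi$ by
$$
c_Jr\psi(r)=\int_{|e|=1}\phi(re)\cdot Je,\qquad c_J=\int_{|e|=1}|Je|^2 .
$$
Integration by parts on spheres gives
$$
m_t(u,\phi)=c_J\int_0^\infty\rho\,\omega\psi\,r^{d+1}dr,\qquad
k_t(u,\phi)=c_J\int_0^\infty\mu\,\omega'\psi'\,r^{d+1}dr .
$$
By uniqueness, such swirling flows are preserved by a pulsation, and their profiles solve
$$
\mathcal L\omega:=\rho\,\omega_t-r^{-d-1}(\mu r^{d+1}\omega_r)_r=0.\tag{5.1}
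$$
This is a radial scalar diffusion equation in $\mathbb R^{d+2}$, to which the proof of Lemma 2.1 also applies. We denote by $U$ the solution operator of the pulsation on $\mathbb H$, and by $G$ its action on profiles.

Let $\Psi$ be Lipschitz with bounded support, and suppose $\mathcal L\Psi\le\rho b_1$ weakly and $\Psi(0)-\omega(0)\le b_0$, with constants $b_0,b_1\ge0$. Then
$$
\Psi(t)-\omega(t)\le b_0+b_1t.\tag{5.2}
$$
To see this, test with $(\Psi-\omega-b_0-b_1t)_+$, using the mollification in Lemma 2.1, and apply (2.6) and Grönwall's inequality. In particular, $\omega\le b_0$ implies $G\omega\le b_0$. Thus the evolution preserves order and is a contraction in the supremum norm.

We need two approximation properties. In both, $F\in C_c([0,\infty))$. By contractivity, it suffices to prove them for smooth $F$ that are constant near zero.

**(L) Locality.** If $F$ is constant on a neighbourhood of $[0,\max\lambda]$, then a motion of sufficiently short duration changes $F$ arbitrarily little in the supremum norm. This is uniform in $E,\rho_2,\mu_2$. Indeed, $\mathcal LF$ is bounded and supported in phase 1, so (5.2) applies to $\Psi=\pm F$.

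For the second property, fix $0<\lambda_0<1$. A *stroke* moves $\lambda$ between $\lambda_0$ and $1$ according to $\lambda\dot\lambda=1/\varepsilon$. It expands the drop if $\varepsilon>0$, contracts it if $\varepsilon<0$, and lasts at most $|\varepsilon|/2$.

Regard $\rho,\mu$ as functions of $y=r/\lambda$, and put
$$
\alpha(y)=\int_0^y\frac\rho\mu\,y'\,dy',\qquad
Q(y)=\frac1{|\varepsilon|}\int_{I_y}\rho(y')\,y'^{\,d+1}e^{-|\alpha(y)-\alpha(y')|/|\varepsilon|}\,dy',\tag{5.3}
$$
where $I_y=(0,y)$ for $\varepsilon>0$ and $I_y=(y,\infty)$ for $\varepsilon<0$. Define $\xi$ by $\mu y^{d+1}\xi'=Q$ and $\xi(1)=0$. Differentiation gives
$$
\varepsilon Q'+(\rho/\mu)yQ=\rho y^{d+1}.
$$
This says exactly that
$$
Z(r,t)=\xi(r/\lambda(t))+\log\lambda(t)\quad\text{satisfies}\quad\mathcal LZ=0\quad(r>0).\tag{5.4}
$$

The substitution $\varsigma=|\alpha(y)-\alpha(y')|/|\varepsilon|$ gives $Q=\int\mu(y')y'^{\,d}e^{-\varsigma}d\varsigma$, where $y'^{\,2}\le y^2+C|\varepsilon|\varsigma$. Hence $0<Q\le C(1+y^d)$ for $|\varepsilon|\le1$, uniformly in $E$. For fixed $E$, it also gives
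$$
Q\to\mu y^d\ \text{ a.e.},\qquad \xi\to\log y\ \text{ locally uniformly on }(0,\infty)\qquad(\varepsilon\to0).\tag{5.5}
$$

**(S) Strokes.** Consider strokes with $\varepsilon_j\to0$ and shapes $E_j$. Suppose that $\xi_j\to\log\Phi$ locally uniformly on $(0,\infty)$, where $\Phi$ is an increasing homeomorphism of $[0,\infty)$. Then the solution that starts from $F(\lambda\Phi(r/\lambda))$ remains within $o(1)$ of this function, evaluated at the current $\lambda$, in the supremum norm.

To prove this, put $\tilde F=F\circ\exp$ and $\Psi=\tilde F(Z)$. By (5.4),
$$
\mathcal L\Psi=-\mu\tilde F''(Z)Z_r^2 .
$$
The functions $\xi_j$ are increasing and $\tilde F'$ has compact support. For large $j$, the right side is therefore supported where $r/\lambda$ lies in a fixed compact subset of $(0,\infty)$, and it is uniformly bounded there. By (5.2), $\Psi$ differs from the solution with the same initial value by $O(|\varepsilon_j|)$. Finally, $\Psi\to F(\lambda\Phi(r/\lambda))$ uniformly.

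By (5.5) and (S), a sufficiently fast stroke of a fixed shape changes $F$ arbitrarily little.

For $0<\theta<1/2$, fix $\zeta,\eta\in C_c([0,\infty);[0,1])$ such that

- $\zeta=1$ near $0$ and $\zeta=0$ on $[\theta,\infty)$;
- $\eta=1$ near $[0,1]$ and $\eta=0$ on $[1+\theta,\infty)$.

We call a pulsation *$\theta$-spreading* if
$$
G\zeta\ge1-\theta\ \text{ on }[0,1-\theta],\qquad G\eta\le\theta\ \text{ on }[1+\theta,\infty).\tag{5.6}
$$

### 5.2. Example 1: The case of arbitrary jump coefficients

**Proposition 5.1.** *If $\rho_1\ne\rho_2$ and $\mu_1\ne\mu_2$, then a $\theta$-spreading pulsation exists for every $\theta$.*

*Proof.* For even $N$, take
$$
E_N=\bigcup_{i=1}^{N/2}\{(2i-1)/N<|x|<2i/N\}.
$$
Write $\langle\cdot\rangle$ for the arithmetic mean over the two phases. As $N\to\infty$, the functions $\rho$, $\rho/\mu$ and $1/\mu$ converge weak-* on $(0,1)$ to their means.

For fixed $\varepsilon$, it follows that $\alpha$ converges uniformly. Thus $Q$ converges pointwise and locally boundedly to (5.3) with $\rho,\mu$ replaced on $(0,1)$ by $\langle\rho\rangle$ and $\mu^*=\langle\rho\rangle/\langle\rho/\mu\rangle$. As $\varepsilon\to0$, this limit tends to $\mu^*y^d$ on $(0,1)$ and to $\mu_1y^d$ on $(1,\infty)$. The factor $1/\mu$ in the definition of $\xi$ is replaced on $(0,1)$ by $\langle1/\mu\rangle$.

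For either sign of $\varepsilon$, a diagonal sequence $(\varepsilon_j,N_j)$ therefore satisfies $\xi_j\to\log\Phi_\kappa$, where
$$
\Phi_\kappa(y)=\begin{cases}y^\kappa,&y\le1,\\ y,&y\ge1,\end{cases}\qquad
\kappa=\frac{\langle\rho\rangle\langle1/\mu\rangle}{\langle\rho/\mu\rangle}
=1+\frac{(\rho_1-\rho_2)(\mu_1-\mu_2)}{2(\rho_1\mu_2+\rho_2\mu_1)}\ne1 .
$$
We call these strokes *slow*. Put $\gamma=\max(\kappa,1/\kappa)>1$.

Given finitely many $F\in C_c$ that are constant near zero, choose $\lambda_0$ so that each $F$ and $F\circ\Phi_\gamma$ is constant on $[0,2\lambda_0]$. Form a pulsation
$$
\lambda:\quad0\to\lambda_0\to1\to\lambda_0\to0 .
$$
The first and last stages, including the pauses at $\lambda=0$, are short. By (L), they have arbitrarily little effect.

If $\kappa>1$, use a slow expansion and then a fast contraction of the same shape. If $\kappa<1$, use a fast expansion and a slow contraction. In both cases the slow stroke, and hence the shape, is chosen first. By (S), the pulsation maps each $F$ arbitrarily close to $F\circ\Phi_\gamma$.

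Choose $j$ so that $\zeta\circ\Phi_{\gamma^j}=1$ on $[0,1-\theta]$. Apply the construction, with accuracy $\theta/j$, to $\eta$ and to $\zeta\circ\Phi_{\gamma^i}$ for $0\le i<j$. Since $\eta\circ\Phi_\gamma=\eta$, contractivity shows that $j$ repetitions satisfy (5.6). ∎

### 5.3. Example 2: The case of a ball with high-contrast coefficients

**Proposition 5.2.** *For every $\theta$, there is a $\theta$-spreading pulsation with $E=B_1$ whenever $\rho_2/\rho_1=\mu_2/\mu_1=\Theta$ is sufficiently large in terms of $\theta$ and $d$.*

*Proof.* Normalize $\rho_1=\mu_1=1$ by rescaling time. Choose $\lambda_0$ with $\zeta=1$ on $[0,2\lambda_0]$. Choose a continuous $0\le F\le1$ that equals $1$ on $[0,1-\theta]$ and $0$ on $[1,\infty)$.

Use the same four stages. By (L), their durations can be made short, independently of $\Theta$, so that $\eta$ changes by at most $\theta$ in total. We can also ensure that the first stage changes $\zeta$, and the last changes $F$, by at most $\theta/4$. Fix such an expansion parameter $\varepsilon>0$.

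In (5.3), $\alpha(y)=y^2/2$. Thus $\xi$ is independent of $\Theta$ on $[0,1]$, where $\xi'=O(y)$, and $\xi(2)\ge c_\varepsilon\Theta$. The function
$$
\Psi=\left(\frac{\xi(2)+\log\lambda_0-Z}{\xi(2)-\xi(0)}\right)_+
$$
is the positive part of a solution, hence a subsolution. At the start of the expansion, $\Psi\le\mathbf 1_{[0,2\lambda_0]}\le\zeta$. At its end, for $r\le1$,
$$
\Psi\ge\frac{\xi(2)+\log\lambda_0}{\xi(2)-\xi(0)}\ge1-\frac\theta4
$$
if $\Theta$ is large. For each such $\Theta$, choose the contraction fast enough to change $F$ by at most $\theta/4$. Comparison gives $G\zeta\ge F-\theta$, which proves (5.6). ∎

### 5.4. From spreading to exponential growth

We use the generalized Berger–Wang formula of Shulman and Turovskiĭ, in the form [13, Theorem 1.3]. Let $\mathsf A$ be a nonempty norm-precompact set of operators on a Banach space, and let $\mathsf A^j$ be its set of $j$-fold products. Then
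$$
\lim_j\sup_{A\in\mathsf A^j}\|A\|^{1/j}
=\max\Big\{\lim_j\sup_{A\in\mathsf A^j}\|A\|_\chi^{1/j},\ \limsup_j\sup_{A\in\mathsf A^j}\operatorname{spr}(A)^{1/j}\Big\}.\tag{5.7}
$$
Here $\|\cdot\|_\chi$ is the Hausdorff measure of noncompactness. It is at most $1$ for the sum of a contraction and a compact operator.

We also need a variant of the usual resolvent argument for the stability of eigenvalues.

**Lemma 5.3.** *Let $A$ be the sum of a contraction and a compact operator on a Hilbert space, with $\operatorname{spr}(A)>1$. Suppose that bounded operators $A_n$ satisfy, along every subsequence:*

*(i) if $x_n\rightharpoonup x$, then $A_nx_n\rightharpoonup Ax$;*

*(ii) if $x_n\rightharpoonup0$, $|z_n|=R>1$ and $A_nx_n-z_nx_n\to0$, then $x_n\to0$.*

*Then $\liminf_n\operatorname{spr}(A_n)\ge\operatorname{spr}(A)$.*

*Proof.* Suppose not. The spectrum of $A$ outside the closed unit disc is countable. After passing to a subsequence, we can therefore choose $1<R<\operatorname{spr}(A)$ such that $\operatorname{spr}(A_n)<R$ and $A$ has no eigenvalue of modulus $R$.

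The resolvents of $A_n$ are uniformly bounded on $|z|=R$. Otherwise there are unit vectors with $A_nx_n-z_nx_n\to0$ and $|z_n|=R$. Their weak limit points vanish by (i), contradicting (ii).

Cauchy's formula now gives $\|A_n^j\|\le CR^j$. By (i), $A_n^jx\rightharpoonup A^jx$, so $\|A^j\|\le CR^j$. This contradicts $R<\operatorname{spr}(A)$. ∎

**Proposition 5.4.** *There is $\theta_0=\theta_0(d)>0$ such that, for every $\theta_0$-spreading pulsation, some finite succession of its translates has a solution operator of spectral radius greater than $1$.*

*Proof.* **Step 1: Averaging over translations.** Choose a smooth radial probability density $h(|x|)$ supported in $B_2$, nondecreasing on $[0,1]$ and nonincreasing on $[1,2]$. By concentrating it near the unit sphere, arrange that
$$
\beta:=|B_1|h(1)-\int_{B_1}h\ge19 .
$$
Let $\mathsf T_bu=u(\cdot+b)$ and $\mathcal M=\int h(b)\mathsf T_b\,db$. For a bounded profile $\omega$, define $M\omega$ by $h*(\omega(|x|)x)=(M\omega)(|x|)x$. Then $\mathcal M(\omega Jx)=(M\omega)Jx$.

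Taking the divergence at the origin gives
$$
(M\omega)(0)=-\frac1d\int_{\mathbb R^d}|x|h'(|x|)\,\omega(|x|)\,dx.\tag{5.8}
$$
The weight $-|x|h'/d$ has mass $-\beta$ in $B_1$. Outside $B_1$ it is nonnegative and has mass $\beta+1$.

Let $\|\cdot\|_{\rm Lip}$ be the maximum of the supremum norm and the Lipschitz constant. We have
$$
\sup_{r\ge1}|M\omega|\le3\|\omega\|_\infty,\qquad
\|M\omega\|_{\rm Lip}\le C_h\sup_x\int_{B_2(x)}|\omega(|y|)|\,dy.\tag{5.9}
$$
The first bound follows from $r|M\omega(r)|\le(r+2)\|\omega\|_\infty$. For the second, $rM\omega(r)$ vanishes at zero, and it and its first two derivatives are bounded by $C(1+r)$ times the supremum in (5.9). Put $K=\max(1,C_h|B_2|)$.

**Step 2: An invariant set of profiles.** Consider the nonempty set
$$
\mathcal K=\Big\{\omega\in L^2(r^{d+1}dr):\ \omega(0)=1,\quad \sup_{r\ge1}|\omega|\le\tfrac12,\quad\|\omega\|_{\rm Lip}\le K\Big\}.
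$$
For $\omega\in\mathcal K$, write $\omega-\zeta=\zeta(\omega-1)+(1-\zeta)\omega$. We obtain
$$
\pm(\omega-\zeta)+K(1-\theta)\zeta\le K,\qquad\pm\omega-K\eta\le\tfrac12 .
$$
The maximum principle and (5.6) give $|G\omega|\le K$ and
$$
|G\omega-1|\le3K\theta\ \text{ on }[0,1-\theta],\qquad|G\omega|\le\tfrac12+K\theta\ \text{ on }[1+\theta,\infty).
$$
Hence $G\omega=f+g$, where $f=1$ on $[0,1)$, $|f|\le\frac12$ on $[1,\infty)$, and
$$
|g|\le3K\theta+2K\mathbf 1_{\{|r-1|\le\theta\}}.
$$
By (5.9), we can fix $\theta=\theta_0(d)$ so that $\|Mg\|_{\rm Lip}\le1$. Then
$$
|MG\omega(0)|\ge\beta-\tfrac{\beta+1}2-1\ge8,\qquad\sup_{r\ge1}|MG\omega|\le4,\qquad\|MG\omega\|_{\rm Lip}\le K+1 .
$$
Thus $MG\omega\in z\mathcal K$ for some $|z|\ge8$, and iteration gives $|(MG)^j\omega(0)|\ge8^j$. The functional (5.8) is bounded on $L^2(r^{d+1}dr)$, so
$$
\operatorname{spr}(\mathcal MU)\ge8.\tag{5.10}
$$

**Step 3: Selecting a finite product.** Let $S$ be the solution operator over the same time interval with no drop. It is a heat operator with diffusivity $\mu_1/\rho_1$.

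We claim that $U-S$ is compact. If $u^0$ is the heat flow of $u_0$, then $u-u^0$ solves (2.4) with zero initial value and force
$$
-(\rho-\rho_1)\partial_tu^0+\nabla\cdot\big(2(\mu-\mu_1)Du^0\big).
$$
This force is supported in $\overline{B_1}$ and vanishes near the initial time. By smoothing of the heat flow, it depends compactly on $u_0$ in $L^2(\mathbb V')$. Lemma 2.1 proves the claim.

It follows that $b\mapsto\mathsf T_bU$ is norm-continuous. Thus $\mathsf A=\{\mathsf T_bU:|b|\le2\}$ is compact, and each of its products is a contraction plus a compact operator.

The operator $(\mathcal MU)^j$ is an average of elements of $\mathsf A^j$. By (5.10), the left side of (5.7) is at least $8$. Some product therefore has spectral radius greater than $1$. Moving all translations to the left writes this product as $\mathsf T_{b_*}\tilde U$, where $\tilde U$ is the solution operator of finitely many translated pulsations.

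**Step 4: Closing the path.** If $b_*=0$, we are done. Otherwise let $R_n$ be the rotation through $2\pi/n$ in a plane containing $b_*$, and define the unitary operator
$$
(O_nu)(x)=R_n^{-1}u(R_nx+b_*).
$$
For $n\ge2$, the map $x\mapsto R_nx+b_*$ is a rotation about a point or an axis, so $O_n^n=I$. Moreover, $O_n\to\mathsf T_{b_*}$ strongly, and the adjoints converge strongly as well.

Lemma 5.3 applies to $O_n\tilde U$. Condition (ii) holds because $\tilde U$ is a contraction plus a compact operator. Hence $\operatorname{spr}(O_n\tilde U)>1$ for large $n$. Finally,
$$
(O_n\tilde U)^n=(O_n^{-(n-1)}\tilde UO_n^{n-1})\cdots(O_n^{-1}\tilde UO_n)\,\tilde U .
$$
Since $E$ is rotation invariant, each factor is again a succession of translated pulsations. ∎

### 5.5. Proof of Theorem 4.2

Propositions 5.1 and 5.4 give a periodic motion (2.3) in $\mathbb R^d$, with period $\tau$ and shape $E^0$. Its period map $A$ is a contraction plus a compact operator, and $\operatorname{spr}(A)>1$. We move the centre only while $\lambda=0$, so $a$ can be smooth and constant near $t=0$. In the high-contrast case, Proposition 5.2 gives the same conclusion with $E^0=B_1$. It remains to obtain one smooth drop in a bounded domain.

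**Step 1: Smooth connected drops.** Let $\lambda_n$ be the mollification of $\lambda$ at scale $1/n$, plus $1/n$. If $E^0=B_1$, set $E^n=B_1$.

Otherwise, remove from the shells the $1/n$-neighbourhood of the positive $x_1$-axis. Join them by a tube of radius $1/n$ along the negative $x_1$-axis, running from the middle of the innermost shell to the middle of the outermost. Round the edges and call the result $E^n$. Each punctured shell is a topological ball, and these balls are joined in a chain. Hence $\partial E^n$ is a smoothly embedded sphere, and $|E^n\triangle E^0|\to0$.

The boundary in two dimensions, or its meridian curve in three, can be chosen to consist of a bounded number of convex arcs. Thus $|\partial E^n\cap B_r(x)|\le Cr^{d-1}$ uniformly in $n$.

The motions $a+\lambda_nE^n$ therefore lie in a fixed ball and have uniformly bounded speeds and trace constants. At every time, their indicator functions converge in $L^1$ to those of the original motion.

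**Step 2: Persistence of the instability.** Let $\mathcal O_n\supset B_n$ be arbitrary bounded Lipschitz domains. Let $P_n$ be the orthogonal projection of $\mathbb H(\mathbb R^d)$ onto $\mathbb H(\mathcal O_n)$, so that $P_n\to I$ strongly. Let $A_n$ be $P_n$ followed by the period map of the $n$-th motion in $\mathcal O_n$. We verify the hypotheses of Lemma 5.3.

Suppose $x_n\rightharpoonup x$, and let $u_n$ be the solution with initial value $P_nx_n$. By (2.5) and (2.6), $u_n$ is bounded in $L^\infty(L^2)\cap L^2(H^1)$. For each smooth, compactly supported, divergence-free $\phi$, the functions $m^n_t(u_n,\phi)$ are equicontinuous by (2.4). Along a subsequence, $u_n(t)\rightharpoonup u(t)$ in $L^2$ for every $t$.

The $L^2(H^1)$ bound and Ehrling's lemma then give $u_n\to u$ in $L^2(L^2_{\rm loc})$. Applying (2.2) with a fixed cutoff yields
$$
\int_0^\tau\!\!\int_{\Gamma_n(t)}|u_n-u|^2\to0.\tag{5.11}
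$$
Also, $\dot m^n_t(u,\phi)\to\dot m_t(u,\phi)$ as distributions in time. For smooth $u$, this follows by integration by parts in $t$. The uniform bound (2.6) extends it to $u\in L^2(H^1)$.

We can therefore pass to the limit in (2.4). By uniqueness, $u(\tau)=Ax$, which proves (i).

If $x=0$, then $u=0$. Equations (2.5) and (5.11), together with periodicity, give
$$
m_0^n(A_nx_n,A_nx_n)\le m_0^n(P_nx_n,P_nx_n)+o(1).
$$
Under the hypotheses of (ii), we have $x_n-P_nx_n\to0$, because $(I-P_n)A_n=0$. Hence $(R^2-1)m_0^n(x_n,x_n)\le o(1)$, which proves (ii).

**Step 3: Rescaling.** Fix $1<r_0<\operatorname{spr}(A)$. The domains $\mathcal O_n$ were arbitrary. Lemma 5.3 therefore gives one large $n$ for which the period map has spectral radius at least $r_0$ in *every* bounded Lipschitz domain containing $B_n$.

This period map is compact, because the domain is bounded and the interface is stationary near $t=0$. It thus has an eigenvalue $z$ with $|z|\ge r_0$. The corresponding solution extends to all times by the relation $u(t+\tau)=zu(t)$.

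After one fixed parabolic rescaling, we may assume that the speed is at most $1$. For large $W$, apply the conclusion in the domain $W\Omega$. Then $u(Wx,W^2t)$ is the required solution for (4.1). ∎

## 6. Conclusion

When both coefficients jump, the exponential dependence on $\|w\|_{L^\infty}^2T$ in the proof of [1] cannot be improved beyond the constants involved. It is already attained by the fluid at rest, one drop of fixed shape, and arbitrarily small networks. For the linearized problem, the bound on $w$ can be relaxed exactly to (4.2). If either coefficient is continuous, the linearized amplification has no exponential factor.

These results concern prescribed interfaces through which fluid may pass, as in Examples 1 and 2 of [1]. They say nothing about solution-driven interfaces, quadrature errors, or the networks that a given optimizer finds. The growth rate and the threshold $\Theta_0$ are not explicit, so we do not claim that a ball suffices at the contrast $1000$ used in [1]. We also leave open whether a rigid motion, without dilation, can destabilize the rest state.
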